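# A parameter-free accelerated proximal point algorithm with order-optimal rates under ε-subdifferential errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a proper, convex and lower semicontinuous function on a Hilbert space, when its proximity operator is computed with errors of ε-subdifferential type (type 2 in the terminology of Salzo and Villa). We construct an accelerated algorithm that uses no function values and no information on the size of the errors, the distance to a solution, or the number of iterations. After $n$ evaluations with stepsize $\lambda$ and precision $\varepsilon$, its objective value exceeds that of any point within distance $R$ of the starting point by at most a large absolute constant times $(R^2/n^2+R\varepsilon/\sqrt n+\varepsilon^2)/\lambda$. In infinite dimension, no deterministic method based only on such evaluations has a better worst-case order, even if it knows $R$, $\varepsilon$ and $n$. For stepsizes bounded away from zero, a restarted version is minimizing whenever the errors tend to zero. If the errors are $O(1/k^q)$ with $q>0$ and a minimizer exists, its rate is $O(1/n^{\min\{2,\,q+1/2,\,2q\}})$.

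**Keywords:** inexact proximal point algorithms, acceleration, parameter-free methods, oracle complexity

**Mathematical Subject Classification:** 90C25 (65K10, 90C60)

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and let $F:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. We are concerned with the problem

$$\inf_{x\in\mathcal H}F(x),\tag{P}$$

whose value is denoted by $F^*$. The proximal point algorithm [15, 20] solves (P) by repeated evaluations of

$$\operatorname{prox}_{\lambda F}(y)=\operatorname*{argmin}_{x\in\mathcal H}\Big\{F(x)+\frac1{2\lambda}\|x-y\|^2\Big\}.$$

When a minimizer exists, Güler's accelerated version [9] reaches accuracy $O(1/n^2)$ with $n$ evaluations. Each evaluation is itself an optimization problem, which can usually be solved only approximately.

Salzo and Villa [23] analyzed acceleration under three notions of approximation. Their main result [23, Theorem 6] concerns errors of *type 2*, defined through the ε-subdifferential. Assume that the stepsizes satisfy $\lambda_j\le M\lambda_i$ for $j\le i$, and that the precisions are $\varepsilon_k=O(1/k^q)$ with $q>1/2$. Then their algorithm is minimizing, and if a minimizer exists it has the rates in the table below. The same rates hold for forward-backward methods [25], [4, Corollary 9]. Later work includes computer-assisted worst-case analyses [5] and convergence of the iterates [22]. The threshold $q>1/2$ comes from error accumulation: a constant precision $\varepsilon$ contributes a term of order $n\varepsilon^2/\lambda$ to the bound.

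Accumulation can be reduced by weakening the inertia [3, 8]. In particular, an approximation of type 2 gives an inexact oracle for the Moreau envelope in the sense of [7]. For this oracle the intermediate methods of [8, 12] have bounds of order $(R^2/n^p+n^{p-1}\varepsilon^2)/\lambda$. Here $R$ is the distance from the starting point $x_0$ to a solution, and $p\in[1,2]$ is chosen by the user. The best choice of $p$ gives the order

$$\frac1\lambda\Big(\frac{R^2}{n^2}+\frac{R\,\varepsilon}{\sqrt n}+\varepsilon^2\Big).\tag{1}$$

This choice depends on $n$ and on $R/\varepsilon$, whereas the algorithm of Salzo and Villa uses none of these quantities. The adaptive accelerated method of [21] does not need the error level, but it requires the diameter of the domain and its bound accumulates errors linearly. Subgradient methods that adapt to an unknown $R$, such as [6, 16], lose doubly logarithmic or logarithmic factors.

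We show that, for errors of type 2, the order (1) can be attained with no tuning, no function values and no logarithmic loss (Theorem 2). To our knowledge this is the first result of this kind. The estimate bounds $F(x_n)-F(u)$ for every $u$, with $R=\|u-x_0\|$, so it also applies when (P) has no solution.

For stepsizes that are merely bounded away from zero, a restarted version is minimizing as soon as $\varepsilon_k\to0$ (Theorem 3). If a minimizer exists and $\varepsilon_k=O(1/k^q)$, this one algorithm has the following rates.

| | Salzo and Villa [23] | Theorem 3 |
|---|---|---|
| $0<q\le 1/2$ | no guarantee | $O(1/n^{2q})$ |
| $1/2<q<3/2$ | $O(1/n^{2q-1})$ | $O(1/n^{q+1/2})$ |
| $q=3/2$ | $O(\log n/n^2)$ | $O(1/n^2)$ |
| $q>3/2$ | $O(1/n^2)$ | $O(1/n^2)$ |

The absolute constant in our proof is very large. The results concern the order of complexity, and we make no claim about practical speed.

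Several ingredients are classical: dual averaging [19], accuracy certificates [17], the energy estimate for inertial proximal steps [2], and regularization with a decreasing weight [1]. The alternative between a descent step and a short aggregate subgradient goes back to Wolfe [26]. Reducing a gap by a fixed factor in each stage is the pattern of level methods [14, 13]. Our main device is to make the friction of an inertial iteration inversely proportional to the decrease certified so far, and to lower it without discarding the accumulated subgradients. The search for the unknown scale then adds to the number of evaluations instead of multiplying it.

Section 2 recalls the notions of error and introduces a penalized proximal step. Section 3 defines certified points and shows how to improve them. The algorithms and their rates are in Section 4. Section 5 contains lower bounds for deterministic methods with constant stepsize. They show that (1) is optimal in infinite dimension, and that Theorem 2 cannot be extended to the other two types of error.

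## 2 General setting

### 2.1 Assumptions

The infimum $F^*$ may be unattained or equal to $-\infty$, and the starting point $x_0\in\mathcal H$ is arbitrary. A *call* is one approximate evaluation of a proximity operator of $F$, at a point chosen by the algorithm. The algorithm knows the stepsizes and sees the points returned by the calls. It has no other access to $F$.

### 2.2 Inexact computations of the proximal point

For $z\in\operatorname{dom}F$ and $\delta\ge0$, the inclusion $\xi\in\partial_\delta F(z)$ means that

$$F(z)\le F(u)+\langle\xi,z-u\rangle+\delta\qquad\forall u\in\mathcal H.$$

**Definition 1** ([23])**.** A point $z\in\operatorname{dom}F$ approximates $\operatorname{prox}_{\lambda F}(y)$ with *$\varepsilon$-precision* and with an error of

- *type 1*, if it minimizes $F+\|\cdot-y\|^2/(2\lambda)$ up to $\varepsilon^2/(2\lambda)$;
- *type 2*, if $(y-z)/\lambda\in\partial_{\varepsilon^2/(2\lambda)}F(z)$, in which case we write $z\approx_2\operatorname{prox}_{\lambda F}(y)$;
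- *type 3*, if $d\big((y-z)/\lambda,\partial F(z)\big)\le\varepsilon/\lambda$.

Errors of type 2 or 3 are also of type 1, with the same precision [23, Proposition 1].

**Example 1.** Let $F$ be $L$-Lipschitz, let $\xi\in\partial F(y)$ and put $z=y-\lambda\xi$. Then

$$F(z)\le F(y)+\lambda L^2\le F(u)+\langle\xi,z-u\rangle+2\lambda L^2\qquad\forall u\in\mathcal H.$$

Thus a subgradient step is an approximation of type 2 with precision $2\lambda L$.

### 2.3 Penalized steps

Until the end of Section 4.1, all calls are of type 2 with $\varepsilon$-precision, and their stepsizes lie in $[\lambda,2\lambda]$. Replacing $F$ by $\lambda F(x_0+\cdot)$ and dividing the stepsizes by $\lambda$ preserves both type and precision. Except in the statement of Theorem 2, we therefore assume that

$$x_0=0,\qquad\text{every stepsize }t\text{ lies in }[1,2],\qquad\delta:=\varepsilon^2/2.$$

A call at $y$ then returns $z$ with $(y-z)/t\in\partial_\delta F(z)$. The number $\delta$ appears only in the analysis.

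For $\kappa>0$ set $F_\kappa=F+\kappa\|\cdot\|$. Given $y$, let $s=y/\|y\|$, with $s=0$ if $y=0$. A *$\kappa$-penalized step at $y$* uses one call to produce the pair $(z,\xi)$ given by

$$z\approx_2\operatorname{prox}_{tF}(y-t\kappa s),\qquad\xi=(y-z)/t.$$

**Lemma 1.** *Every $\kappa$-penalized step $(z,\xi)$ at $y$ satisfies*

$$F_\kappa(z)\le F_\kappa(u)+\langle\xi,y-u\rangle-\tfrac12\|\xi\|^2+\delta+4\kappa^2\qquad\forall u\in\mathcal H.\tag{2}$$

*Proof.* Since $\xi-\kappa s\in\partial_\delta F(z)$, we have

$$F(z)\le F(u)+\langle\xi-\kappa s,z-u\rangle+\delta.\tag{3}$$

The function $\|\cdot\|-\langle s,\cdot\rangle$ is 2-Lipschitz and vanishes at $y$, so $\|z\|-\langle s,z\rangle\le2t\|\xi\|$. Also $\langle s,u\rangle\le\|u\|$. Adding $\kappa\|z\|$ to (3) and using $z=y-t\xi$ gives

$$F_\kappa(z)\le F_\kappa(u)+\langle\xi,y-u\rangle-t\|\xi\|^2+2t\kappa\|\xi\|+\delta.$$

The claim follows from $2\kappa\|\xi\|\le\frac12\|\xi\|^2+2\kappa^2$ and $1\le t\le2$. □

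## 3 Certified points

In place of an estimate sequence, we maintain an inequality that compares one point with all the others, up to a multiple of their distance from the origin. Progress consists in reducing that multiple.

### 3.1 General framework

A hat denotes an updated quantity. In particular, $\hat\kappa=9\kappa/10$.

**Definition 2.** Let $c\in\operatorname{dom}F$ and $\kappa>0$. The triple $(c,\kappa,b)$ is *certified* if $b\ge96\kappa^2$ and

$$F_\kappa(c)\le F(u)+16\kappa\|u\|-b+8\delta\qquad\forall u\in\mathcal H.\tag{4}$$

A pair $(p,\Delta)$ is a *witness* for $(c,\kappa)$, with *level* $\Delta$, if

$$\Delta\ge\frac{\kappa\|c\|}5+8\kappa^2\qquad\text{and}\qquad F_{\hat\kappa}(p)\le F_\kappa(c)-\frac\Delta2+\delta+4\kappa^2.\tag{5}$$

The next lemma shows how to obtain these objects without evaluating $F$.

**Lemma 2.** *The following statements hold.*

*i) If $c\approx_2\operatorname{prox}_{tF}(0)$, $c\ne0$ and $\kappa=\|c\|/(16t)$, then $(c,\kappa,96\kappa^2)$ is certified.*

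*ii) The pair $(c,\ \kappa\|c\|/5+8\kappa^2)$ is a witness for $(c,\kappa)$.*

*iii) Let $(p,\Delta)$ be a witness for $(c,\kappa)$, and let $(z,\xi)$ be a $\kappa$-penalized step at $y$ with $\langle\xi,y-c\rangle<-\Delta$. Then $(z,2\Delta)$ is a witness for $(c,\kappa)$.*

*iv) If $(c,\kappa,b)$ is certified and $(p,\Delta)$ is a witness for $(c,\kappa)$, then*

$$F(p)\le F(u)+16\kappa\|u\|-\frac{b+\Delta}2+9\delta\qquad\forall u\in\mathcal H.\tag{6}$$

*Proof.* i) The vector $-c/t$ belongs to $\partial_\delta F(c)$ and has norm $16\kappa$. Hence $F(c)\le F(u)+16\kappa\|u\|-256t\kappa^2+\delta$. Adding $\kappa\|c\|=16t\kappa^2$ gives

$$F_\kappa(c)\le F(u)+16\kappa\|u\|-240t\kappa^2+\delta,$$

which implies (4).

ii) This follows from $F_{\hat\kappa}(c)=F_\kappa(c)-\kappa\|c\|/10$.

iii) Apply (2) with $u=c$, and use $F_{\hat\kappa}\le F_\kappa$.

iv) Combine (4) and (5) with $F\le F_{\hat\kappa}$ and $4\kappa^2\le b/2$. □

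To decrease $\kappa$ we need a point whose bound has a smaller coefficient of $\|u\|$. That bound may contain an additive term of order $\Delta$, because the witness compensates for it.

**Theorem 1.** *Let $(c,\kappa,b)$ be certified, let $(p,\Delta)$ be a witness for $(c,\kappa)$, and suppose that $\bar z$ satisfies*

$$F_\kappa(\bar z)\le F(u)+\tfrac65\kappa\|u\|+3\Delta+\delta+4\kappa^2\qquad\forall u\in\mathcal H.\tag{7}$$

*Then $(\hat c,\hat\kappa,\hat b)$ is certified, where*

$$\hat c=\tfrac78p+\tfrac18\bar z,\qquad\hat b=\tfrac56b+\tfrac1{16}\Delta.$$

*Proof.* Let $u\in\operatorname{dom}F$. By convexity of $F_{\hat\kappa}$ and by (4), (5) and (7),

$$\begin{aligned}F_{\hat\kappa}(\hat c)-F(u)&\le\tfrac78\big(16\kappa\|u\|-b+8\delta-\tfrac12\Delta\big)+\tfrac18\big(\tfrac65\kappa\|u\|+3\Delta\big)+\delta+4\kappa^2\\&=14.15\,\kappa\|u\|-\tfrac78b-\tfrac1{16}\Delta+4\kappa^2+8\delta.\end{aligned}$$

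Since $14.15\,\kappa\le16\hat\kappa$ and $4\kappa^2\le b/24$, the new triple satisfies (4). Moreover $\hat b\ge80\kappa^2\ge96\hat\kappa^2$. □

### 3.2 Construction by inertial sweeps

Fix $(c,\kappa)$ and a witness $(p,\Delta)$, and put $\tau=\kappa/10$. A *sweep of length $N$* starts from $z_0=c$, $G_0=0$ and performs, for $k=1,\dots,N$,

$$\left\lfloor\begin{array}{l}\sigma_k=N\tau^2/\Delta\\[2pt] y_k=\dfrac{z_{k-1}-G_{k-1}+\sigma_kc}{1+\sigma_k}\\[8pt] (z_k,\xi_k)=\text{a }\kappa\text{-penalized step at }y_k\\[2pt] \eta_k=\langle\xi_k,y_k-c\rangle\\[2pt] \text{if }\eta_k<-\Delta:\ \text{replace }(p,\Delta)\text{ by }(z_k,2\Delta)\text{ and repeat step }k\\[2pt] \text{otherwise: accept the step and set }G_k=G_{k-1}+\xi_k.\end{array}\right.\tag{S}$$

The parameter $\sigma_k$ acts as a friction. A repetition halves it and leaves $z_{k-1}$ and $G_{k-1}$ unchanged. By Lemma 2 iii), the pair $(p,\Delta)$ remains a witness at all times.

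From now on, indexed quantities refer to accepted steps. A completed sweep with final level $\Delta$ is *successful* if

$$\|G_N\|\le2N\tau\qquad\text{and}\qquad\sum_{k=1}^N\eta_k\le2N\Delta.\tag{8}$$

**Lemma 3.** *After a successful sweep, the average $\bar z=\frac1N\sum_{k=1}^Nz_k$ satisfies (7).*

*Proof.* Averaging (2) over the accepted steps gives

$$F_\kappa(\bar z)\le F(u)+\kappa\|u\|+\frac1N\sum_{k=1}^N\eta_k+\frac1N\langle G_N,c-u\rangle+\delta+4\kappa^2.$$

By (8), the two terms with the factor $1/N$ add up to at most $2\Delta+\frac\kappa5(\|c\|+\|u\|)$. By (5), $\kappa\|c\|/5\le\Delta$. □

The following lemma is the central estimate. A long sweep can fail only if it has reached a large level, or if the errors are large compared with $\kappa$.

**Lemma 4.** *Let $(c,\kappa,b)$ be certified. If a completed sweep of length $N$ and final level $\Delta$ is not successful, then*

$$N\le1410\Big(\frac{\sqrt\Delta}\kappa+\frac\delta{\kappa^2}\Big).$$

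*Proof.* Let $\Delta_k$ be the level in force when step $k$ is accepted. Then

$$\eta_k+\Delta_k\ge0,\qquad\sigma_k\Delta_k=N\tau^2,\qquad\sigma_k\ge\sigma_N=N\tau^2/\Delta.$$

Define

$$Q_m=\tfrac12\|G_m\|^2+\sum_{k=1}^m\sigma_k(\eta_k+\Delta_k),\qquad\Gamma=\max_{1\le m\le N}\sqrt{2Q_m}.$$

All the terms of $Q_m$ are nonnegative. Therefore $\|G_m\|\le\Gamma$ for every $m$, and

$$\sum_{k=1}^N\eta_k\le\sum_{k=1}^N(\eta_k+\Delta_k)\le\frac{Q_N}{\sigma_N}\le\frac{\Gamma^2\Delta}{2N\tau^2}.$$

If $\Gamma\le2N\tau$, these inequalities give (8). Since the sweep is not successful,

$$\Gamma>2N\tau.\tag{9}$$

We next bound $Q_m$ from above. The definition of $y_k$ can be written as $G_{k-1}+\sigma_k(y_k-c)=z_{k-1}-y_k$. Take the scalar product with $\xi_k$, and apply (2) with $u=z_{k-1}$. This yields

$$\begin{aligned}\tfrac12\|G_k\|^2-\tfrac12\|G_{k-1}\|^2+\sigma_k\eta_k&=\langle\xi_k,z_{k-1}-y_k\rangle+\tfrac12\|\xi_k\|^2\\&\le F_\kappa(z_{k-1})-F_\kappa(z_k)+\delta+4\kappa^2.\end{aligned}$$

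Summing over $k\le m$, we obtain

$$Q_m\le F_\kappa(c)-F_\kappa(z_m)+N(\delta+4\kappa^2)+N^2\tau^2.$$

Inequality (4) with $u=z_m$ gives $F_\kappa(c)-F_\kappa(z_m)\le16\kappa\|z_m\|+8\delta$. Hence

$$Q_m\le16\kappa\|z_m\|+N(9\delta+4\kappa^2)+N^2\tau^2.\tag{10}$$

To estimate $\|z_m\|$, let $t_k\le2$ be the stepsize of step $k$. We have $\|\xi_k\|=\|G_k-G_{k-1}\|\le2\Gamma$ and

$$z_k-c=\frac{z_{k-1}-c-G_{k-1}}{1+\sigma_k}-t_k\xi_k.$$

Thus $\|z_k-c\|\le\|z_{k-1}-c\|/(1+\sigma_N)+5\Gamma$. Since $z_0=c$, induction gives $\|z_m-c\|\le5\Gamma(1+1/\sigma_N)$.

Insert this bound in (10) and take the maximum over $m$. We have $\kappa\|c\|\le5\Delta$ by (5), and $N^2\tau^2\le\Gamma^2/4$ by (9). It follows that

$$\frac{\Gamma^2}4\le80\Delta+80\kappa\Gamma\Big(1+\frac\Delta{N\tau^2}\Big)+N(9\delta+4\kappa^2).$$

Multiply by $\theta^2$, where $\theta=2N\tau/\Gamma<1$. Using $\theta^2\Gamma\le2N\tau$ and $\kappa=10\tau$, we get

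$$N^2\tau^2\le1680\Delta+N(9\delta+20\kappa^2).$$

For $\alpha,\beta\ge0$, the inequality $N^2\le\alpha+\beta N$ implies $N\le\sqrt\alpha+\beta$. Consequently

$$N\le410\frac{\sqrt\Delta}\kappa+900\frac\delta{\kappa^2}+2000.$$

The statement follows because $\sqrt\Delta/\kappa\ge2$ by (5). □

## 4 Convergence analysis of the algorithms

### 4.1 The algorithm with bounded errors

The first call computes $c\approx_2\operatorname{prox}_{tF}(0)$. If $c=0$, the algorithm stops and we set $x_n=0$ for all $n$. Otherwise it sets $\kappa=\|c\|/(16t)$ and repeats the following *stage*:

$$\left\lfloor\begin{array}{l}(p,\Delta)=(c,\ \kappa\|c\|/5+8\kappa^2)\\[2pt] \text{run sweeps (S) of lengths }N=1,2,4,\dots\text{ until one is successful,}\\ \qquad\text{passing the current }(p,\Delta)\text{ from each sweep to the next}\\[2pt] \bar z=\text{the average of }z_1,\dots,z_N\text{ in the successful sweep}\\[2pt] \text{replace }(c,\kappa)\text{ by }\big(\tfrac78p+\tfrac18\bar z,\ \tfrac9{10}\kappa\big).\end{array}\right.\tag{PFPPA}$$

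The output $x_n$ is the value of $p$ just before call $n+1$. It is defined for every $n\ge1$, even if some stage never ends. Only a fixed number of vectors has to be stored.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Run (PFPPA) from $x_0\in\mathcal H$ with stepsizes in $[\lambda,2\lambda]$. If the first $n\ge1$ calls are of type 2 with $\varepsilon$-precision, then for every $u\in\operatorname{dom}F$*

$$F(x_n)-F(u)\le\frac C\lambda\Big(\frac{\|u-x_0\|^2}{n^2}+\frac{\|u-x_0\|\,\varepsilon}{\sqrt n}\Big)+\frac{9\varepsilon^2}{2\lambda}.\tag{11}$$

*Proof.* We use the normalization of Section 2.3. If the first call returns $0$, then $0\in\partial_\delta F(0)$ and (11) holds.

Otherwise, consider the state of the algorithm just before call $n+1$. Number the stages from $0$, and let $j$ be the current one. Let $(c_i,\kappa_i)$ be the data of stage $i$. Let $D_i$ be its final level if $i<j$, and its current level if $i=j$. Define

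$$b_0=96\kappa_0^2,\qquad b_{i+1}=\tfrac56b_i+\tfrac1{16}D_i\quad(i<j).$$

By Lemmas 2 and 3 and Theorem 1, every $(c_i,\kappa_i,b_i)$ is certified, and $(x_n,D_j)$ is a witness for $(c_j,\kappa_j)$. With $B=b_j+D_j$, inequality (6) becomes

$$F(x_n)-F(u)\le16\kappa_j\|u\|-\frac B2+9\delta.\tag{12}$$

We now count the calls made in stage $i\le j$. Put

$$\omega_i=\frac{\sqrt{D_i}}{\kappa_i}+\frac\delta{\kappa_i^2}\ge2,$$

and let $N$ be the length of the latest sweep begun in that stage. The stage contains fewer than $2N$ accepted steps. Either $N=1$, or the sweep of length $N/2$ failed with a level at most $D_i$. In both cases $2N\le5640\,\omega_i$, in the second by Lemma 4.

Every other call of the stage doubles the level, which is initially at least $8\kappa_i^2$. The number of these calls is therefore at most

$$2\log_2\frac{\sqrt{D_i}}{2\kappa_i}\le\omega_i.$$

So stage $i$ has used at most $6000\,\omega_i$ calls.

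The recursion for $b_i$ gives $D_i\le16(6/5)^{j-i}B$ for all $i\le j$. Also $1/\kappa_i=(9/10)^{j-i}/\kappa_j$. Since $\frac9{10}\sqrt{6/5}<0.99$,

$$\sum_{i=0}^j\omega_i\le\frac{4\sqrt B}{\kappa_j}\sum_{m\ge0}0.99^m+\frac\delta{\kappa_j^2}\sum_{m\ge0}0.81^m\le400\Big(\frac{\sqrt B}{\kappa_j}+\frac\delta{\kappa_j^2}\Big).$$

Adding the initial call, and noting that $\sqrt B/\kappa_j\ge1$, we conclude that

$$n\le K\Big(\frac{\sqrt B}{\kappa_j}+\frac\delta{\kappa_j^2}\Big),\qquad K=3\cdot10^6.$$

One of the two terms in parentheses is therefore at least $n/(2K)$. If it is the first, then $\kappa_j\le2K\sqrt B/n$, and

$$16\kappa_j\|u\|-\frac B2\le\frac{32K\|u\|}n\sqrt B-\frac B2\le\frac{512K^2\|u\|^2}{n^2}.$$

If it is the second, then $\kappa_j\le\varepsilon\sqrt{K/n}$, and

$$16\kappa_j\|u\|-\frac B2\le\frac{16\sqrt K\,\|u\|\,\varepsilon}{\sqrt n}.$$

Substituting in (12) and undoing the normalization proves (11), with $C=512K^2$. □

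### 4.2 The algorithm with vanishing errors

Let now the $k$-th call, $k\ge1$, have a prescribed stepsize $\lambda_k\ge\lambda>0$ and an unknown precision $\varepsilon_k$. This covers the stepsizes of [23, Theorem 6], since the condition $\lambda_j\le M\lambda_i$ for $j\le i$ bounds them away from zero. To remove the effect of old errors, we restart on dyadic blocks of indices.

For integers $j,l\ge0$ set

$$I_j=\{2^j,\dots,2^{j+1}-1\},\qquad I_{j,l}=\{k\in I_j:\ 2^l\lambda\le\lambda_k<2^{l+1}\lambda\}.$$

We have $\sum_l|I_{j,l}|=2^j$ and $\sum_{l\ge0}2^{-l/2}<4$. Hence there is a least index $l=l(j)$ such that

$$|I_{j,l}|\ge2^{j-l/2}/4.\tag{13}$$

In block $I_j$, run (PFPPA) afresh from $x_0$ using the calls indexed by $I_{j,l(j)}$, and skip the others. If the stepsize is constant, no call is skipped. Let $w_n$ be the final output of the run in the last block contained in $\{1,\dots,n\}$.

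**Theorem 3.** *Suppose that $\lambda_k\ge\lambda>0$ and that the $k$-th call is of type 2 with $\varepsilon_k$-precision, for every $k$. Put $\bar\varepsilon_n=\max_{n/4<k\le n}\varepsilon_k$. Then, for all $n\ge1$ and $u\in\operatorname{dom}F$,*

$$F(w_n)-F(u)\le\frac{256\,C}\lambda\Big(\frac{\|u-x_0\|^2}{n^2}+\frac{\|u-x_0\|\,\bar\varepsilon_n}{\sqrt n}\Big)+\frac{9\bar\varepsilon_n^2}{2\lambda}.\tag{14}$$

*In particular, if $\varepsilon_k\to0$ then $F(w_n)\to F^*$, whether or not $F^*$ is finite or attained. If $\varepsilon_k=O(1/k^q)$ with $q>0$ and $F$ has a minimizer, then*

$$F(w_n)-F^*=\begin{cases}O(1/n^2)&\text{if }q\ge3/2\\O(1/n^{q+1/2})&\text{if }1/2\le q<3/2\\O(1/n^{2q})&\text{if }0<q<1/2.\end{cases}$$

*Proof.* Let $I_j$ be the last block contained in $\{1,\dots,n\}$. Then $2^j>n/4$, so all calls in this block have $\bar\varepsilon_n$-precision. With $l=l(j)$, the run consists of $m=|I_{j,l}|$ calls with stepsizes in $[2^l\lambda,2^{l+1}\lambda]$. By (13),

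$$2^lm^2\ge\frac{4^j}{16}\ge\frac{n^2}{256},\qquad2^l\sqrt m\ge\frac{2^{j/2}}2\ge\frac{\sqrt n}4.$$

Theorem 2, with $2^l\lambda$ and $m$ in place of $\lambda$ and $n$, now gives (14).

If $\varepsilon_k\to0$, then $\bar\varepsilon_n\to0$. Hence $\limsup_nF(w_n)\le F(u)$ for every $u\in\operatorname{dom}F$, and $(w_n)$ is minimizing. For the rates, take a minimizer as $u$ and use $\bar\varepsilon_n=O(1/n^q)$. □

**Remark 1.** Two differences from [23] should be noted. First, our outputs are convex combinations of computed points and need not coincide with the last one. Second, (14) involves the largest recent error, whereas the general estimate in [23] involves a weighted sum of all errors. For irregular sequences with isolated large errors, neither bound implies the other.

**Remark 2.** Theorems 2 and 3 extend to $F=f+h$, where $f$ is convex with an $L$-Lipschitz gradient, $h$ is proper, convex and lower semicontinuous, and the stepsize is a constant $\lambda\le1/(2L)$. After normalization we have $t=1$. Use $c\approx_2\operatorname{prox}_h(-\nabla f(0))$ as the first call, and

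$$z\approx_2\operatorname{prox}_h\big(y-\nabla f(y)-\kappa s\big),\qquad\xi=y-z$$

as the penalized step. By convexity of $f$ and the descent lemma, (3) holds with the additional term $\frac14\|\xi\|^2$. Then (2) follows from $2\kappa\|\xi\|\le\frac14\|\xi\|^2+4\kappa^2$. In the proof of Lemma 2 i), the number 240 becomes 176, which still exceeds 96. The other proofs are unchanged.

**Remark 3.** Let $F$ be $L$-Lipschitz, with a minimizer at distance $R$ from $x_0$. By Example 1, (PFPPA) can be run with subgradient steps of size $\lambda$. Theorem 2 then gives accuracy $O(LR/\sqrt n)$ throughout the range $\lambda L\sqrt n\le R\le\lambda Ln^{3/2}$, with an absolute constant and without knowledge of $L$ or $R$.

## 5 Optimality of the estimates

In this section $x_0=0$ and the stepsize is a constant $\lambda$. A *method* chooses each query, and its output after $n$ calls, as a deterministic function of the preceding answers.

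The first proposition confirms that all three terms of (1) are necessary. It adapts standard constructions [18, 10, 7], and we include the proof for completeness. Sharp lower bounds for exact calls are given in [11].

**Proposition 1.** *Let $\mathcal H$ be infinite dimensional, $n\ge1$ and $R,\varepsilon>0$. For every method, which may depend on $n$, $R$ and $\varepsilon$, there are a convex Lipschitz function $F$ with a minimizer of norm at most $R$, and answers of type 2 with $\varepsilon$-precision, such that the output $x$ satisfies*

$$F(x)-F^*\ge\frac1\lambda\max\Big\{\frac{R^2}{16(n+1)^2},\ \frac{R\,\varepsilon}{4\sqrt{n+1}},\ \frac{\varepsilon^2}4\Big\}.$$

*Proof.* It suffices to treat each term separately. Put $m=n+1$, $a=R/\sqrt m$ and $\gamma=a/(2m)$. For $L>0$ and orthonormal vectors $e_1,\dots,e_m$, define

$$F^{(k)}(v)=L\max\Big\{-a,\ \max_{1\le i\le k}\big(\langle e_i,v\rangle-i\gamma\big)\Big\},\qquad F=F^{(m)}.$$

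The function $F$ is $L$-Lipschitz. It attains its minimum $-La$ at $-a\sum_ie_i$, a point of norm $R$.

After the $k$-th query $y_k$, choose $e_k$ orthogonal to $y_1,\dots,y_k$ and to $e_1,\dots,e_{k-1}$. The output $x$ counts as $y_m$. Then $\langle e_i,y_k\rangle=0$ for $i\ge k$, so $F=F^{(k)}$ on the ball of radius $\gamma/2$ around $y_k$. Moreover $F(x)\ge-Lm\gamma$, whence $F(x)-F^*\ge La/2$. It remains to give valid answers that depend only on $F^{(k)}$.

For the first term, take $L=\gamma/(4\lambda)$ and answer $\operatorname{prox}_{\lambda F^{(k)}}(y_k)$. This point lies within $\lambda L=\gamma/4$ of $y_k$, so it equals $\operatorname{prox}_{\lambda F}(y_k)$. For the second term, take $L=\varepsilon/(2\lambda)$ and answer $y_k-\lambda\xi$ with $\xi\in\partial F^{(k)}(y_k)=\partial F(y_k)$. This answer is valid by Example 1. In each case $La/2$ equals the required term.

For the third term, let $e$ be a unit vector and $L=\varepsilon^2/(4\lambda R)$. Answer with exact proximal points of $L|\langle e,\cdot\rangle|$. The two functions $F^\pm=L|\langle e,\cdot\rangle\mp R|$ differ from this one by at most $LR$. Its subgradients are therefore $2LR$-subgradients of both, and $2LR=\varepsilon^2/(2\lambda)$. Both functions have minimum $0$, while $F^+(x)+F^-(x)\ge2LR$. So one of them is at least $\varepsilon^2/(4\lambda)$ at $x$. □

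Taking $\varepsilon=1/n^q$, which is at most $1/k^q$ for $k\le n$, shows that the exponents in Theorem 3 cannot be improved uniformly over the problems with a given $R$.

The second proposition explains the restriction to errors of type 2.

**Proposition 2.** *Let $\mathcal H=\mathbb R$, $n\ge1$ and $C_0>0$. Suppose that, with exact answers, a method guarantees $F(x)-F^*\le C_0|x^*|^2/(\lambda n^2)$ for every $F$ with a minimizer $x^*$. Then for every $\varepsilon>0$ there are a convex function $F$ minimized at $0$, and answers of type 3 (hence of type 1) with $\varepsilon$-precision, for which the same method returns $x$ with*

$$F(x)-F^*\ge\frac{n^2\varepsilon^2}{16\,C_0\lambda}.$$

*Proof.* Let $L=\varepsilon/(2\lambda)$ and $R=L\lambda n^2/(2C_0)$. Answer with exact proximal points of $L|\cdot-R|$. The hypothesis gives $L|x-R|\le C_0R^2/(\lambda n^2)=LR/2$, so $x\ge R/2$.

Now let $F=L|\cdot|$. Each answer $z$ to a query $y$ satisfies $|y-z|/\lambda\le L$, and $\emptyset\ne\partial F(z)\subseteq[-L,L]$. Hence $d\big((y-z)/\lambda,\partial F(z)\big)\le2L=\varepsilon/\lambda$, and the answers are of type 3 for $F$. Finally, $F(x)-F^*\ge LR/2=n^2\varepsilon^2/(16C_0\lambda)$. □

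Thus, for errors of type 1 or 3, no method that is independent of $\varepsilon$ can satisfy (11) for all $n$ and $\varepsilon$. For these errors Schmidt, Le Roux and Bach [24, Proposition 2] obtain a bound of order $(R^2/n^2+n^2\varepsilon^2)/\lambda$. Proposition 2 shows that its error term cannot be reduced by any such method that keeps the accelerated guarantee for exact calls.
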